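# Landscape analysis for quadratic feasibility problems with 4n − 4 measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Thaker, Dasarathy and Nedić showed that, for $m>Cn$ Gaussian Hermitian matrices with $C$ sufficiently large, the $\ell_2$ loss of the complex quadratic feasibility problem has no spurious local minima with high probability. We obtain this conclusion deterministically with $m=4n-4$ matrices given by a closed formula. It holds for all signals at once, with a quantitative strict saddle property and a bound under arbitrary noise. The number $4n-4$ is optimal when $n=2^k+1\ge5$, and is within $O(\log n)$ of optimal for every $n$. We also show that Gaussian matrices cannot reach it: they fail for all $m\le(4+c)n$. The main tool is a bi-Lipschitz estimate in a weighted metric.**

## I. Introduction

In the quadratic feasibility problem, a signal $z\in\mathbb C^n$ is to be recovered, up to a global phase, from $m$ numbers $z^HA_iz$ with $A_i$ Hermitian. The measurements should determine the signal, and it is known that doing so for every signal takes $4n-O(\log n)$ of them [2], [3]. One would also like local search to find the signal, which calls for a least-squares loss without spurious local minima. Does this second requirement cost more measurements than the first?

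Thaker, Dasarathy and Nedić [1] showed that it costs at most a constant factor. For $m>Cn$ complex Gaussian matrices, they prove that the measurement map is nearly isometric and deduce that the loss has a benign landscape. The constant $C$ is unspecified, and it must be large enough for the measurements to concentrate uniformly.

We show that the cost is at most $O(\log n)$ additional measurements, and is zero in infinitely many dimensions. To do so we replace the Frobenius norm by a norm whose weights decay quickly away from the diagonal. In that norm, $4n-4$ anti-diagonal sums are nearly isometric on matrices of rank two. The usual landscape argument does not apply to such uneven weights, and most of the paper is devoted to one that does.

## II. Related works

The closest result is [1]. It belongs to a line of work that derives benign landscapes from restricted isometry in the Frobenius norm [4]–[6]. McRae [7] recently weakened the upper isometry assumption. For phase retrieval with Gaussian vectors, benign landscapes are known with $O(n\log^3n)$ and then $O(n\log n)$ measurements [8], [9]. They are known with $O(n)$ measurements after changing the loss [10] or overparametrizing [11]. These sample bounds concern random measurements and contain unspecified constants. The survey [12] lists the global analysis of structured measurements at small sample size as an open problem.

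Identifiability is understood more precisely. Wang and Xu [2] prove that $4n-4$ generic Hermitian matrices suffice, and give a nearly matching lower bound. Heinosaari, Mazzarella and Wolf [3, Theorem 2], following an embedding of James, identify pure states from anti-diagonal sums. Our matrices are a reweighted form of theirs. Kech [13] gives $5n-6$ explicit measurements for which a semidefinite program succeeds. None of these results addresses the nonconvex loss.

Legat, Yuan and Parrilo [14] prove that fitting a univariate polynomial by a sum of two squares has no spurious local minima. This is a quadratic system with $2n-1$ equations, but it does not identify the signal. Landscape results for weighted low-rank approximation, such as [15], require nearly equal weights. We know of no earlier family of $(4+o(1))n$ measurements, random or not, for which every local minimum is proved to recover the signal.

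Several classical ideas enter our proofs. Making anti-diagonal terms dominate is the idea behind Gröbner degenerations of determinantal ideals [16]. Our choice of weights was suggested by the Gantmacher–Krein theory of totally positive kernels [17]. The direction of negative curvature adapts the rank-deficiency argument for low-rank factorizations [18]. We also use the standard reduction of electrical networks by harmonic extension [19].

Section III defines the measurements and Section IV states the results. Section V studies the quadratic mapping and Section VI studies the loss. The longer proofs follow the references.

## III. Problem structure

Given Hermitian matrices $\mathcal A=\{A_i\}_{i=1}^m$ and $\mathbf c\in\mathbb R^m$, the problem is
$$\text{find } x\in\mathbb C^n\quad\text{such that}\quad x^HA_ix=\mathbf c_i,\quad i=1,\dots,m.\tag{P1}$$
Write $\mathcal A(M)=(\operatorname{tr}A_iM)_{i=1}^m$ and $\mathcal M_{\mathcal A}(x)=\mathcal A(xx^H)$. The data are $\mathbf c=\mathcal M_{\mathcal A}(z)+\eta$, where $z$ is the signal and $\eta\in\mathbb R^m$ is noise, possibly zero. The $\ell_2$ loss is
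$$f(x)=\|\mathcal M_{\mathcal A}(x)-\mathbf c\|^2 .$$

### A. Notation

Throughout, $n\ge2$. We write $x\sim y$ if $xx^H=yy^H$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Derivatives are taken on $\mathbb C^n=\mathbb R^{2n}$, and $f'(x)[u]$ is the derivative in direction $u$. A *second-order critical point* has zero gradient and positive semidefinite Hessian. The letter $C$ denotes absolute constants that may change from line to line.

For $0<\varepsilon\le1/100$, put
$$w_{jl}=\varepsilon^{(j-l)^2},\qquad \|M\|_w^2=\sum_{j,l}w_{jl}|M_{jl}|^2,\qquad d_w(x,y)=\|xx^H-yy^H\|_w .$$
Since $2\sum_{s\ge1}\varepsilon^{s^2}\le3\varepsilon$, the matrix $W=(w_{jl})$ satisfies
$$\sum_{l\ne j}w_{jl}\le3\varepsilon,\qquad 0\preceq W\preceq2I.\tag{1}$$

### B. The measurement matrices

Let $\chi_{jj}=1$, and $\chi_{jl}=\sqrt2$ for $j<l$. For Hermitian $M$ and $2\le k\le2n$, define
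$$L_k(M)=\sum_{j\le l,\ j+l=k}\chi_{jl}\sqrt{w_{jl}}\,M_{jl}.\tag{2}$$
The family $\mathcal A_\varepsilon$ consists of the Hermitian matrices representing $\operatorname{Re}L_k$ for $2\le k\le2n$ and $\operatorname{Im}L_k$ for $3\le k\le2n-1$. It has $4n-4$ members. As $L_2$ and $L_{2n}$ are real, $\|\mathcal A_\varepsilon(M)\|^2=\sum_k|L_k(M)|^2$.

## IV. Main results

The first result is the counterpart of [1, Theorem 1].

**Theorem 1.** *Let $0<\varepsilon\le1/100$ and $\mathcal A=\mathcal A_\varepsilon$. For all $x,y\in\mathbb C^n$,*
$$(1-7\sqrt\varepsilon)\,d_w(x,y)\le\|\mathcal M_{\mathcal A}(x)-\mathcal M_{\mathcal A}(y)\|\le(1+7\sqrt\varepsilon)\,d_w(x,y).$$

The second, our main result, is the counterpart of [1, Theorem 2].

**Theorem 2.** *There are absolute constants $\varepsilon_0,c_0,C_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and take the $4n-4$ matrices $\mathcal A_\varepsilon$. For every signal $z$, every noise vector $\eta$ and every $x\in\mathbb C^n$, at least one of the following holds, where $\rho=d_w(x,z)$:*

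- *(a) $\rho\le C_0\|\eta\|$;*
- *(b) $n(\|x\|+\|z\|)\,\|\nabla f(x)\|\ge c_0\rho^2$;*
- *(c) $\nabla^2f(x)[v,v]\le-\rho^2$ for some $v$ with $\|v\|=\|z\|$.*

*In particular, every second-order critical point satisfies $d_w(x,z)\le C_0\|\eta\|$. If $\eta=0$, every such point satisfies $x\sim z$.*

Call a family *benign* if, for every $z$ and for $\eta=0$, every second-order critical point of $f$ is equivalent to $z$. Let $m_*(n)$ be the least size of a benign family, and let $s(k)$ be the number of ones in the binary expansion of $k$.

**Corollary 1.** *For $n>4$,*
$$4n-2-2s(n-1)\le m_*(n)\le4n-4 .$$
*In particular, $m_*(n)=4n-4$ when $n=2^k+1$ with $k\ge2$.*

**Corollary 2.** *In the setting of Theorem 2, fix $z$ and $R>0$, and let $\eta=0$. For every sufficiently small constant step size, gradient descent on $f$ converges to a point $x\sim z$ from almost every starting point of norm at most $R$.*

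The next theorem shows that no sharper analysis of the ensemble in [1] could give this number of measurements. By a complex Gaussian Hermitian matrix we mean a GUE matrix, scaled so that $\operatorname{tr}AM\sim\mathcal N(0,\|M\|_F^2)$ for Hermitian $M$.

**Theorem 3.** *There are absolute constants $c,c'>0$ such that the following holds for large $n$. Let $A_1,\dots,A_m$ be independent complex Gaussian Hermitian matrices with $m\le(4+c)n$. With probability at least $1-e^{-c'n}$, there is a signal $z$ whose noiseless loss has a local minimizer $x\not\sim z$. If $m\ge4n-4$, this minimizer is almost surely not global.*

*Scope.* The reduction to $4n-4$ measurements is paid for in conditioning. The metric $d_w$ is equivalent to the Frobenius distance only up to the factor $\varepsilon^{-(n-1)^2/2}$, whereas the bounds in [1] are unweighted. This weakens the noise bound in the Euclidean sense, but does not affect the exact recovery statements. The constant $\varepsilon_0$ is small and can be computed from the proof. We have not evaluated it.

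## V. Properties of the quadratic mapping

### A. Injectivity

We use two results of Wang and Xu [2, Sections 4 and 5]. Injectivity is always understood modulo $\sim$.

- **(W1)** If $n>4$ and $\mathcal M_{\mathcal A}$ is injective, then $m\ge4n-2-2s(n-1)$.
- **(W2)** If $m\ge4n-4$, then $\mathcal M_{\mathcal A}$ is injective for almost every family of $m$ Hermitian matrices.

*Proof of Corollary 1.* If $\mathcal M_{\mathcal A}(x)=\mathcal M_{\mathcal A}(z)$, then $x$ is a global minimizer of the noiseless loss. A benign family is therefore injective, and (W1) gives the lower bound. Theorem 2 gives the upper bound. $\square$

### B. Stability

**Definition 1.** A family $\mathcal A$ is *$\delta$-stable for $w$* if, for Hermitian $M$,
$$\big|\|\mathcal A(M)\|-\|M\|_w\big|\le\delta\|M\|_w\ \text{ when }\operatorname{rank}M\le2,\qquad \|\mathcal A(M)\|\le3\|M\|_w\ \text{ when }\operatorname{rank}M\le3 .$$

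Theorem 1 is the case $M=xx^H-yy^H$ of the next lemma. Its proof shows that, for a matrix of rank two, each sum (2) has essentially one term.

**Lemma 1.** *The family $\mathcal A_\varepsilon$ is $7\sqrt\varepsilon$-stable for $w$.*

*Proof.* Put
$$\mu_k^2=\sum_{j+l=k}w_{jl}|M_{jl}|^2,\qquad \nu_k^2=\sum_{k'\ne k}\varepsilon^{(k'-k)^2}\mu_{k'}^2 .$$
Then $\sum_k\mu_k^2=\|M\|_w^2$ and $\sum_k\nu_k^2\le3\varepsilon\|M\|_w^2$. Fix $k$ and define
$$N_{jl}=\varepsilon^{(j-k/2)^2}M_{jl}\,\varepsilon^{(l-k/2)^2}=\varepsilon^{(j+l-k)^2/2}\sqrt{w_{jl}}\,M_{jl}.$$
The matrix $N$ is Hermitian and has the same rank as $M$. Let $N_0$ be its restriction to the anti-diagonal $j+l=k$. Then $\|N_0\|_F=\mu_k$ and $\|N-N_0\|_F=\nu_k$.

By duality, the sum of the moduli of the entries on one anti-diagonal is at most the nuclear norm. If $\operatorname{rank}M\le3$, it follows that $|L_k(M)|^2\le\|N\|_1^2\le3(\mu_k^2+\nu_k^2)$. Summing over $k$ gives the second inequality of Definition 1.

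Now let $\operatorname{rank}M\le2$. The singular values $s_1\ge s_2\ge\cdots$ of $N_0$ are the moduli of its entries, padded with zeros. The Eckart–Young theorem gives $\sum_{i\ge3}s_i^2\le\nu_k^2$.

Choose a largest entry of $N_0$, at position $(j_0,k-j_0)$ with $j_0\le k/2$. Obtain $N'$ and $N_0'$ from $N$ and $N_0$ by setting rows and columns $j_0$ and $k-j_0$ to zero. If $j_0\ne k/2$, then $\|N_0'\|_F^2=\sum_{i\ge3}s_i^2$. If $j_0=k/2$, the remaining entries come in conjugate pairs, so $s_2=s_3$. In both cases $\|N_0'\|_F^2\le2\nu_k^2$. Hence $\|N'\|_F^2\le3\nu_k^2$. Since $N'$ has rank at most two, $\|N'\|_1\le\sqrt6\,\nu_k$.

The term of (2) at position $(j_0,k-j_0)$ has modulus $(\mu_k^2-\|N_0'\|_F^2)^{1/2}$. The other terms have total modulus at most $\|N'\|_1$. Therefore
$$\big||L_k(M)|-\mu_k\big|\le(\sqrt2+\sqrt6)\nu_k\le4\nu_k .$$
The triangle inequality in $\ell_2$ and $4\sqrt3\le7$ complete the proof. $\square$

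### C. High probability bounds

For Theorem 3 we need three estimates on Gaussian matrices, proved in Section VIII. Let $\mathcal A_1$ denote the first $m_1=\lceil3.5n\rceil$ members of $\mathcal A$.

**Lemma 2.** *There are absolute constants $K\ge1\ge\sigma>0$ such that, for independent complex Gaussian Hermitian matrices with $m_1\le m\le5n$, the following hold with probability at least $1-3e^{-n}$.*

1. *$\|\mathcal A(M)\|\le K\sqrt n\,\|M\|_1$ for all Hermitian $M$.*
2. *$\|\mathcal A_1(bb^H)\|\ge\sigma\sqrt n$ for all unit vectors $b$.*
3. *For all orthonormal $a,b$, all $\lambda\in[0,1]$ and all unit $u$ with $a^Hu\in\mathbb R$,*
$$\|\mathcal A_1(\lambda aa^H-bb^H)\|+\|\mathcal A_1(au^H+ua^H)\|\ge\sigma\sqrt n .$$

*Proof of Theorem 3.* Put $t=\frac12(\sigma/K)^{3/2}$, and fix $c\in(0,1/4]$ with $2\sqrt{12c}<Kt^2$. Let $m_0=\lfloor(4-c)n\rfloor$. For large $n$ we have $m_0\ge m_1$, and by (W1) no family of at most $m_0$ matrices is injective. This settles the case $m\le m_0$.

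Suppose $m>m_0$. The first $m_0$ measurements annihilate some nonzero matrix $xx^H-yy^H$. After scaling, and changing sign if necessary, this matrix is $M=\lambda aa^H-bb^H$ with $a,b$ orthonormal and $0\le\lambda\le1$.

Condition on the first $m_0$ matrices and fix such an $M$. At most $3cn$ matrices remain, and $\|M\|_F^2\le2$. A chi-square tail bound gives $\|\mathcal A(M)\|^2\le12cn$ outside an event of exponentially small probability. Assume this bound and the conclusions of Lemma 2.

Since $\mathcal A_1(M)=0$, parts 1 and 2 give $\lambda\ge\sigma/K$. Part 3 gives $\|\mathcal A(au^H+ua^H)\|\ge\sigma\sqrt n\|u\|$ on the real subspace $V=\{u:a^Hu\in\mathbb R\}$. Take $z=b$ and $x_0=\sqrt\lambda\,a$. For $u\in V$ with $\|u\|=t$,
$$\sqrt{f(x_0+u)/n}\ \ge\ \sqrt\lambda\,\sigma t-Kt^2-\sqrt{12c}\ \ge\ Kt^2-\sqrt{12c}\ >\ \sqrt{f(x_0)/n}.$$
So the minimum of $f$ on $x_0+\{u\in V:\|u\|\le t\}$ is attained at a relative interior point $x_1$. This point satisfies $a^Hx_1\ge\sqrt\lambda-t>0$.

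Every point near $x_1$ is carried into that set by a small phase rotation, which preserves $f$. Thus $x_1$ is a local minimizer on $\mathbb C^n$. Since $a^Hz=0$, we have $x_1\not\sim z$. If $m\ge4n-4$, then (W2) gives $f(x_1)>0$ almost surely. $\square$

## VI. Non-convex loss reformulation

The landscape argument uses the measurements only through stability.

**Theorem 4.** *There are absolute constants $\delta_0,c_0,C_0>0$ such that the conclusion of Theorem 2 holds whenever $\varepsilon\le\delta_0$ and $\mathcal A$ is $\delta_0$-stable for $w$.*

By Lemma 1, Theorem 2 follows with $\varepsilon_0=(\delta_0/7)^2$.

Fix $x,z$ with $\rho=d_w(x,z)>0$. We compare $f$ with the weighted loss $g(y)=d_w(y,z)^2$ along curves that move on the scale $\rho$.

**Definition 2.** A smooth curve $x(t)$, $0\le t\le1$, with $x(0)=x$ is *admissible* if $\|x'(0)\|\le n(\|x\|+\|z\|)$ and the matrix $\Gamma(t)=x(t)x(t)^H$ satisfies $\|\Gamma'(t)\|_w\le4\rho$ and $\|\Gamma''(t)\|_w\le4\rho$ for all $t$.

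**Lemma 3.** *Let $\mathcal A$ be $\delta$-stable for $w$, with $0<\delta\le1$, and let $\|\eta\|\le\delta\rho$. Every admissible curve satisfies*
$$|f'(x)[x'(0)]-g'(x)[x'(0)]|\le C\sqrt\delta\,\rho^2 .$$

*Proof.* Let $F(t)=f(x(t))-g(x(t))$. The matrix $\Gamma(t)-zz^H$ has rank at most two and weighted norm at most $5\rho$. Hence $|F(t)|\le C\delta\rho^2$. The matrices $\Gamma'$ and $\Gamma''$ have rank at most three, so $|F''(t)|\le C\rho^2$. Taylor's formula gives $|F'(0)|\le C(\delta/t+t)\rho^2$. Take $t=\sqrt\delta$. $\square$

The following observation motivates the next step, although the proof does not use it. Suppose $z$ has positive entries. A nonzero critical point of $g$ is then an eigenvector of a positive diagonal rescaling of $W$. This matrix is strictly totally positive, so its eigenvalues are real and simple [17]. The critical point is therefore real up to a global phase. We need an approximate version of this fact, with constants independent of $n$ and $z$.

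**Proposition 1.** *Let $\varepsilon\le\theta\le10^{-5}$. Suppose $|g'(x)[x'(0)]|\le\theta^2\rho^2$ for every admissible curve. Then there is $\tilde z\in\mathbb C^n$, with $|\tilde z_j|=|z_j|$ for all $j$, such that*
$$d_w(\tilde z,z)^2+\sum_j\big(\operatorname{Im}(x_j\overline{\tilde z_j})\big)^2\le C\theta^{1/5}\rho^2 .$$

The proof is in Section VII-B. We now show that $\mathrm i\tilde z$ is a direction of negative curvature.

*Proof of Theorem 4.* Write $\delta=\delta_0$, to be chosen small, and set $C_0=1/\delta$ and $c_0=\sqrt\delta$. Suppose (a) and (b) both fail. Then $\rho>0$, $\|\eta\|\le\delta\rho$, and
$$|f'(x)[u]|\le\sqrt\delta\,\rho^2\qquad\text{whenever }\|u\|\le n(\|x\|+\|z\|).\tag{3}$$
By Lemma 3, Proposition 1 applies with $\theta=C\delta^{1/4}$. Let $\tilde z$ be the resulting vector, and put
$$v=\mathrm i\tilde z,\qquad B=vx^H+xv^H,\qquad E=xx^H-\tilde z\tilde z^H,\qquad \mathbf r=\mathcal M_{\mathcal A}(x)-\mathbf c .$$
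Expand $f(x+tv)$, using $vv^H=xx^H-E$ and $f'(x)[x]=4\langle\mathbf r,\mathcal A(xx^H)\rangle$. This gives
$$\tfrac12\nabla^2f(x)[v,v]=\|\mathcal A(B)\|^2-2\langle\mathbf r,\mathcal A(E)\rangle+\tfrac12f'(x)[x].\tag{4}$$

Let $e_j=|x_j|^2-|\tilde z_j|^2$ and $y_j=\operatorname{Im}(x_j\overline{\tilde z_j})$. Direct expansion gives
$$|B_{jl}|^2=|E_{jl}|^2-e_je_l+4y_jy_l .$$
Summing with the weights $w_{jl}$ and using (1), we obtain $\|B\|_w^2\le\|E\|_w^2+8\|y\|^2$.

Set $\delta'=\delta^{1/40}$. Proposition 1 gives $\|y\|\le C\delta'\rho$ and $d_w(\tilde z,z)\le C\delta'\rho$. In particular, $\big|\|E\|_w-\rho\big|\le C\delta'\rho$. Moreover,
$$\mathbf r-\mathcal A(E)=\mathcal A(\tilde z\tilde z^H-zz^H)-\eta$$
has norm at most $C\delta'\rho$. Both $B$ and $E$ have rank at most two, so stability yields
$$\|\mathcal A(B)\|^2\le(1+C\delta')\rho^2,\qquad\langle\mathbf r,\mathcal A(E)\rangle\ge(1-C\delta')\rho^2 .$$
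By (3) and (4), $\nabla^2f(x)[v,v]\le-(2-C\delta')\rho^2$. For a small enough absolute $\delta_0$, this is (c). $\square$

## VII. Appendix: Non-convex landscape

### A. Supporting lemmas

Multiplying $x_j$ and $z_j$ by the same unimodular number changes neither the hypothesis nor the conclusion of Proposition 1. We may therefore assume $z_j\ge0$ for all $j$.

Let $p_j=|x_j|^2+z_j^2$. In Sections VII-A and VII-B, indices range over $I=\{j:p_j>0\}$ and keep their original integer labels. Vectors in $\mathbb C^n$ are set to zero outside $I$. Define
$$\alpha_j=\frac{x_j}{\sqrt{p_j}},\qquad\beta_j=\frac{z_j}{\sqrt{p_j}},\qquad\zeta_j=2\alpha_j\beta_j,\qquad\tau_j=|\alpha_j|^2-\beta_j^2,\qquad e_{jl}=\alpha_j\bar\alpha_l-\beta_j\beta_l .$$
Then $|\zeta_j|^2+\tau_j^2=1$ and $|e_{jl}|\le1$. Give $I$ the conductances and degrees
$$q_{jl}=w_{jl}p_jp_l,\qquad D_j=\sum_lq_{jl},$$
so that $\rho^2=\sum_{j,l}q_{jl}|e_{jl}|^2$. For $u:I\to\mathbb C$, put
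$$\|u\|_D^2=\sum_jD_j|u_j|^2,\qquad\mathcal E(u)=\sum_{j<l}q_{jl}|u_j-u_l|^2,\qquad(Ou)_j=\frac1{D_j}\sum_{l\ne j}q_{jl}u_l .$$

**Lemma 4.** *For every $u$, we have $\|Ou\|_D\le3\varepsilon\|u\|_D$ and $\mathcal E(u)\le\|u\|_D^2$. Also,*
$$\mathcal E(\zeta)+\|\tau\|_D^2\le2\rho^2.\tag{5}$$

*Proof.* Since $p_j^2\le D_j$, we have $q_{jl}\le w_{jl}\sqrt{D_jD_l}$. The Schur test and (1) give the bound on $O$. The matrix $(q_{jl})$ is positive semidefinite by (1), and
$$\mathcal E(u)=\|u\|_D^2-\sum_{j,l}q_{jl}u_j\bar u_l.\tag{6}$$
This gives the second bound. Finally, $4|e_{jl}|^2=|\zeta_j-\zeta_l|^2+(\tau_j+\tau_l)^2$. Summing, we get
$$2\rho^2=\mathcal E(\zeta)+\|\tau\|_D^2+\sum_{j,l}q_{jl}\tau_j\tau_l,$$
and the last term is nonnegative. $\square$

Let $\xi_j=q_{jj}/D_j$, and call $j$ a *peak* if $\xi_j\ge1/4$. By (1), an index maximizing $p_j$ is a peak. List the peaks as $a_1<\dots<a_P$.

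A pair of distinct indices is *long* if a peak lies strictly between them, and *short* otherwise. Let $\mathcal E_0$ be the part of $\mathcal E$ coming from short pairs.

**Lemma 5.** *For every $u$,*
$$\sum_{j<l\ \mathrm{long}}(l-j)^2q_{jl}|u_j-u_l|^2\le80\varepsilon^2\mathcal E(u),\qquad\text{and hence}\qquad\mathcal E(u)\le2\mathcal E_0(u).\tag{7}$$
*If $u$ vanishes at every peak, then*
$$\|u\|_D^2\le4\mathcal E_0(u).\tag{8}$$

*Proof.* Let $j<a<l$ with $a$ a peak. Since $2(a-j)(l-a)\ge l-j$, we have $w_{jl}\le\varepsilon^{l-j}w_{ja}w_{al}$. Both $w_{ja}p_j$ and $w_{al}p_l$ are at most $D_a/p_a\le4p_a$. Thus $q_{jl}\le4\varepsilon^{l-j}\min(q_{ja},q_{al})$, and
$$q_{jl}|u_j-u_l|^2\le8\varepsilon^{l-j}\big(q_{ja}|u_j-u_a|^2+q_{al}|u_a-u_l|^2\big).$$
Multiply by $(l-j)^2$, sum over all such triples, and use $\sum_{s\ge2}s^2\varepsilon^s\le5\varepsilon^2$. This proves (7).

If $u$ vanishes at the peaks, the double sum in (6) is at most $(1/4+3\varepsilon)\|u\|_D^2$. Hence $\|u\|_D^2\le2\mathcal E(u)$, which gives (8). $\square$

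The short pairs form a chain of blocks:
$$I_0=I\cap[1,a_1],\qquad I_k=I\cap[a_k,a_{k+1}]\ \ (1\le k<P),\qquad I_P=I\cap[a_P,n].$$
Every pair within a block is short, and every short pair lies in exactly one block.

Let $\hat u$ minimize $\mathcal E_0$ among the functions that agree with $u$ at the peaks. It is unique by (8), and we call it the *harmonic extension* of those values. The minimization separates over the blocks. Thus $\hat u$ is constant on $I_0$ and on $I_P$, and for $1\le k<P$,
$$\hat u_j=(1-h_j)u_{a_k}+h_ju_{a_{k+1}}\qquad(j\in I_k).\tag{9}$$
Here $h=h^{(k)}$ minimizes the energy on $I_k$ subject to $h_{a_k}=0$ and $h_{a_{k+1}}=1$. Truncation shows that $0\le h\le1$. Let $\gamma_k$ be this minimal energy, set $\gamma_0=\gamma_P=0$, and define
$$(\Delta u)_j=\frac1{D_j}\sum_{l:\ \{j,l\}\ \mathrm{short}}q_{jl}(u_l-u_j).$$

**Lemma 6.** *The function $\Delta\hat u$ vanishes off the peaks, and*
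$$D_{a_k}(\Delta\hat u)_{a_k}=\gamma_{k-1}(u_{a_{k-1}}-u_{a_k})+\gamma_k(u_{a_{k+1}}-u_{a_k}),\tag{10}$$
$$\mathcal E_0(\hat u)=\sum_k\gamma_k|u_{a_{k+1}}-u_{a_k}|^2\le\mathcal E_0(u),\tag{11}$$
$$\|u-\hat u\|_D^2\le4\mathcal E_0(u),\qquad\|\hat u\|_D\le3\|u\|_D,\tag{12}$$
$$\gamma_{k-1}+\gamma_k\le D_{a_k},\qquad\gamma_k\le9\varepsilon\sqrt{D_{a_k}D_{a_{k+1}}}.\tag{13}$$
*Terms with coefficient $\gamma_0$ or $\gamma_P$ are omitted.*

*Proof.* The first assertion is the optimality condition for $\hat u$. Summation by parts on $I_k$ gives
$$\gamma_k=\sum_{l\in I_k}q_{a_kl}h_l=\sum_{l\in I_k}q_{a_{k+1}l}(1-h_l).$$
Together with (9), this proves (10), (11) and the first part of (13).

By optimality, $\mathcal E_0(u)=\mathcal E_0(\hat u)+\mathcal E_0(u-\hat u)$. Now (8) and Lemma 4 give (12).

Finally, let $H$ be the harmonic extension of the indicator of $a_{k+1}$. It is nonnegative and equals $h$ on $I_k$. By Lemma 4 and (12),
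$$\gamma_k\le D_{a_k}(OH)_{a_k}\le\sqrt{D_{a_k}}\,\|OH\|_D\le9\varepsilon\sqrt{D_{a_k}D_{a_{k+1}}}.\qquad\square$$

### B. Proof of Proposition 1

Let $b=\hat\zeta$. By (5), (7), (9), (11) and (12),
$$|b_j|\le1,\qquad\mathcal E_0(b)\le2\rho^2,\qquad\mathcal E(b)\le4\rho^2,\qquad\|\zeta-b\|_D\le3\rho.\tag{14}$$
Define $r_j=D_j^{-1}\sum_lq_{jl}e_{jl}\alpha_l$. Then $|r_j|\le1$, and Jensen's inequality gives $\|r\|_D\le\rho$. For a direction $u$ with $u_j=\sqrt{p_j}\,v_j$, differentiation gives
$$g'(x)[u]=4\operatorname{Re}\sum_jD_j\bar v_jr_j.\tag{15}$$

**Step 1: an approximate equation at each index.** Take $u_j=\sqrt{p_j}\,r_j$ and $x(t)=x+tu$. Since $|x_l(t)|\le2\sqrt{p_l}$, we have $\|\Gamma'\|_w\le4\|r\|_D$ and $\|\Gamma''\|_w\le2\|r\|_D$. Also $\|u\|\le\|x\|+\|z\|$, so the curve is admissible. The hypothesis and (15) give $2\|r\|_D\le\theta\rho$.

Put $G_j=1-\xi_j+2\xi_j\tau_j$ and
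$$R_j=G_j\alpha_j-\beta_j\big((1-\xi_j)b_j+(\Delta b)_j\big).\tag{16}$$
The identities $2e_{jl}\alpha_l=\alpha_j(1+\tau_l)-\beta_j\zeta_l$ and $\beta_j\zeta_j=\alpha_j(1-\tau_j)$ give
$$2r_j=G_j\alpha_j+\alpha_j(O\tau)_j-\beta_j(O\zeta)_j .$$
We also have $(Ob)_j=(1-\xi_j)b_j+(\Delta b)_j+\ell_j$, where
$$\ell_j=\frac1{D_j}\sum_{l:\ \{j,l\}\ \mathrm{long}}q_{jl}(b_l-b_j).$$
Consequently,
$$R_j=2r_j-\alpha_j(O\tau)_j+\beta_j\big((O(\zeta-b))_j+\ell_j\big).$$
Jensen's inequality, (7) and (14) give $\|\ell\|_D\le C\varepsilon\rho$. Using Lemma 4, (14) and $\varepsilon\le\theta$, we conclude that
$$\|R\|_D\le C\theta\rho.\tag{17}$$

**Step 2: $\zeta$ is close to a positive multiple of $b$.** We find numbers $\lambda_j\in[1/30,6]$ with
$$|\zeta_j-\lambda_jb_j|\le18|R_j|.\tag{18}$$
At a peak, take $\lambda_j=1$. At any other index, $(\Delta b)_j=0$ and $\xi_j<1/4$. There $G_j\ge1/4$, the ratio $K_j=(1-\xi_j)/G_j$ lies in $[3/5,3]$, and (16) gives
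$$|\alpha_j-K_j\beta_jb_j|\le4|R_j|.$$
If $\beta_j\ge1/6$, multiply by $2\beta_j$ and take $\lambda_j=2K_j\beta_j^2$. If $\beta_j<1/6$, the left side is at least $\sqrt{35}/6-1/2$. Then $|R_j|\ge1/9$, and $\lambda_j=1$ satisfies (18).

**Step 3: consecutive peaks are nearly collinear.** Let $J_k=\operatorname{Im}(\bar\zeta_{a_k}\zeta_{a_{k+1}})$. Let $\phi$ be the harmonic extension of the real values $\phi_{a_k}=J_1+\dots+J_{k-1}$. Since $|J_k|\le\min(1,|\zeta_{a_{k+1}}-\zeta_{a_k}|)$, we have
$$\mathcal E_0(\phi)=\sum_k\gamma_kJ_k^2\le\mathcal E_0(b)\le2\rho^2,\qquad|\phi_j|\le n .$$
On short pairs, $|\phi_j-\phi_l|\le1$. Consecutive elements of $I$ form a short pair, so $|\phi_j-\phi_l|\le|j-l|$ for all pairs.

Consider the curve $x_j(t)=e^{\mathrm it\phi_j}x_j$. For $s=1,2$, (7) gives
$$\|\Gamma^{(s)}(t)\|_w^2\le2\sum_{j<l}q_{jl}|\phi_j-\phi_l|^{2s}\le4\mathcal E_0(\phi)\le8\rho^2 .$$
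The curve is therefore admissible. Apply (15) with $v_j=\mathrm i\phi_j\alpha_j$. The hypothesis becomes
$$\Big|\sum_{j<l}q_{jl}(\phi_l-\phi_j)\operatorname{Im}(\bar\zeta_j\zeta_l)\Big|\le\theta^2\rho^2.\tag{19}$$

We have $|\operatorname{Im}(\bar\zeta_j\zeta_l)|\le|\zeta_j-\zeta_l|$. By Cauchy–Schwarz, (5) and (7), the long pairs contribute at most $C\varepsilon^2\rho^2$ in absolute value to (19).

On short pairs, replace $\zeta_j$ by $\lambda_jb_j$. By (17) and (18), this changes the sum by at most $C\|R\|_D\sqrt{\mathcal E_0(\phi)}\le C\theta\rho^2$. For $j,l\in I_k$ with $1\le k<P$, formula (9) gives
$$\operatorname{Im}(\bar b_jb_l)=(h_l-h_j)J_k=\phi_l-\phi_j .$$
On $I_0$ and $I_P$, both $\operatorname{Im}(\bar b_jb_l)$ and $\phi_l-\phi_j$ vanish. The modified sum is thus
$$\sum_{j<l\ \mathrm{short}}q_{jl}\lambda_j\lambda_l(\phi_l-\phi_j)^2\ge\frac{\mathcal E_0(\phi)}{900}.$$
It follows that
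$$\sum_k\gamma_kJ_k^2\le C\theta\rho^2.\tag{20}$$

**Step 4: peaks where $\zeta$ is small.** At such peaks (20) says little about angles, so we need a further relation. Let $\kappa=\theta^{1/5}\le1/10$, and let $S$ be the set of peaks $a$ with $|\zeta_a|<\kappa$. On $S$ we have $\tau_a^2\ge3/4$, so (5) gives
$$\|1_S\|_D^2=\sum_{a\in S}D_a\le3\rho^2.\tag{21}$$
We claim that $|(\Delta b)_a|\le5(\kappa+|R_a|)$ for $a\in S$. Recall that $b_a=\zeta_a$, $|G_a|\le2$ and $|(\Delta b)_a|\le2$.

- If $\tau_a\le0$, then $\beta_a\ge1/\sqrt2$ and $|\alpha_a|\le\kappa$. The claim follows from (16).
- If $\tau_a>0$, then $G_a\ge1$, $|\alpha_a|\ge1/\sqrt2$ and $\beta_a\le\kappa$. So $|R_a|\ge1/\sqrt2-3\kappa\ge2/5$, and the claim again follows.

Combining the claim with (10) and (13), and then using (17) and (21), we obtain
$$\sum_{k:\ a_k\in S}\big|\gamma_{k-1}\zeta_{a_{k-1}}+\gamma_k\zeta_{a_{k+1}}\big|\le C\sum_{a\in S}D_a(\kappa+|R_a|)\le C\kappa\rho^2.\tag{22}$$

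**Step 5: a slowly varying phase.** Choose real numbers $\psi_{a_k}$ as follows.

- If $a_k\notin S$, require $\zeta_{a_k}\in\mathbb Re^{\mathrm i\psi_{a_k}}$.
- If $a_k\in S$ and $k\ge2$, require $\zeta_{a_{k-1}}\in\mathbb Re^{\mathrm i\psi_{a_k}}$.
- If $a_1\in S$, choose $\psi_{a_1}$ freely.

These conditions are unchanged by adding multiples of $\pi$. We can therefore arrange that $\omega_k=|\psi_{a_{k+1}}-\psi_{a_k}|\le\pi/2$ for every $k<P$. To bound $\sum_k\gamma_k\sin^2\omega_k$, assign each $k$ to the first of the following cases that applies. The cases are exhaustive.

1. *Neither $a_k$ nor $a_{k+1}$ is in $S$.* Then $\sin\omega_k\le|J_k|/\kappa^2$. By (20), these terms total at most $C\theta\kappa^{-4}\rho^2=C\kappa\rho^2$.
2. *Both $|\zeta_{a_k}|$ and $|\zeta_{a_{k+1}}|$ are at most $1/2$.* By (13), $\gamma_k\le C\varepsilon(D_{a_k}\tau_{a_k}^2+D_{a_{k+1}}\tau_{a_{k+1}}^2)$. By (5), these terms total at most $C\varepsilon\rho^2$.
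3. *$a_{k+1}\in S$ and $|\zeta_{a_k}|>1/2$.* The two chosen lines both contain $\zeta_{a_k}\ne0$, so $\omega_k=0$.
4. *$a_k\in S$ and $|\zeta_{a_{k+1}}|>1/2$.* The component of $\gamma_{k-1}\zeta_{a_{k-1}}+\gamma_k\zeta_{a_{k+1}}$ perpendicular to $\mathbb Re^{\mathrm i\psi_{a_k}}$ has modulus $\gamma_k|\zeta_{a_{k+1}}|\sin\omega_k$. By (22), these terms total at most $C\kappa\rho^2$.

Extend $\psi$ harmonically to $I$. Since $\omega_k\le\frac\pi2\sin\omega_k$, (7) and (11) give
$$\mathcal E(\psi)\le2\mathcal E_0(\psi)\le C\kappa\rho^2.\tag{23}$$

**Step 6: the vector $\tilde z$.** Put $\tilde z_j=e^{\mathrm i\psi_j}z_j$. Then
$$d_w(\tilde z,z)^2\le2\mathcal E(\psi)\le C\kappa\rho^2 .$$
Let $Y_j=\operatorname{Im}(b_je^{-\mathrm i\psi_j})$. We have $x_j\overline{\tilde z_j}=\frac12p_j\zeta_je^{-\mathrm i\psi_j}$ and $p_j^2\le D_j$. By (18),
$$\sum_j\big(\operatorname{Im}(x_j\overline{\tilde z_j})\big)^2\le C\big(\|R\|_D^2+\|Y\|_D^2\big).\tag{24}$$

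It remains to bound $Y$. At the peaks, $|Y|\le\kappa1_S$. Define $U_j=h_j(1-h_j)\omega_k$ on $I_k$ for $1\le k<P$, and $U=0$ on $I_0$ and $I_P$. For $j\in I_k$ with $1\le k<P$, the number $\psi_j$ differs from $\psi_{a_k}$ by $h_j\omega_k$ and from $\psi_{a_{k+1}}$ by $(1-h_j)\omega_k$. On the two end blocks, $Y$ is constant. Hence (9) gives
$$|Y_j|\le\kappa\,(\widehat{1_S})_j+2U_j\qquad(j\in I).$$
The function $U$ vanishes at the peaks, and $|U_j-U_l|\le|\psi_j-\psi_l|$ on short pairs. By (8), (12), (21) and (23),
$$\|Y\|_D\le3\kappa\|1_S\|_D+4\sqrt{\mathcal E_0(\psi)}\le C\sqrt\kappa\,\rho .$$
Substituting this and (17) into (24) proves the proposition. $\square$

### C. Proof of Corollary 2

By Theorem 1, $f$ is coercive. So the set $\Omega=\{x:f(x)\le\max_{\|y\|\le R}f(y)\}$ is compact. Choose a smooth, compactly supported $\tilde f$ that equals $f$ within distance one of $\Omega$. Take a step size $t>0$ with $t\sup\|\nabla^2\tilde f\|<1$ and $t\max_\Omega\|\nabla f\|<1$.

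By the descent lemma and induction, the iterates $x^{(k)}$ stay in $\Omega$, agree with the iterates for $\tilde f$, and satisfy
$$f(x^{(k+1)})\le f(x^{(k)})-\tfrac t2\|\nabla f(x^{(k)})\|^2 .$$
For a real analytic function, a bounded gradient sequence with this decrease converges [20]. Its limit is a critical point.

For a $C^2$ function with $L$-Lipschitz gradient and step size below $1/L$, the starting points that converge to a critical point with a negative Hessian eigenvalue form a null set [21]. Apply this to $\tilde f$. For almost every start, the limit is a second-order critical point of $f$, and Theorem 2 shows that it is equivalent to $z$. $\square$

## VIII. Appendix: High probability bounds

### A. Proof of Lemma 2

For unit vectors $y\in\mathbb R^m$ and $u\in\mathbb C^n$, the variable $\sum_iy_iu^HA_iu$ is standard normal. Its supremum in absolute value is at most four times its maximum over $1/4$-nets of the two spheres. These nets give at most $9^{7n}$ pairs. A union bound shows that the supremum is at most $K\sqrt n$ with probability at least $1-e^{-n}$. The spectral decomposition of $M$ then gives part 1.

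For part 3, put $M=\lambda aa^H-bb^H$ and $T=au^H+ua^H$. Then
$$\|T\|_F^2=2+2(a^Hu)^2\ge1,\qquad b^H(M-tT)b=-1\quad\text{for all }t\in\mathbb R .$$
So the Gram determinant of $M$ and $T$ is at least one. The Gaussian vector $(\mathcal A_1(M),\mathcal A_1(T))\in\mathbb R^{2m_1}$ therefore has density at most one.

The parameters $(\lambda,a,b,u)$ lie in a ball of radius two in $\mathbb R^{6n+1}$. Their range contains a $\sigma$-net of size at most $(5/\sigma)^{6n+1}$. If part 1 holds and part 3 fails, then at some net point the Gaussian vector has norm at most $CK\sigma\sqrt n$. By the volume of that ball, for small $\sigma$ this has probability at most
$$(5/\sigma)^{6n+1}(CK\sigma)^{7n}.$$
The same argument for part 2 gives the bound $(5/\sigma)^{2n}(CK\sigma)^{3.5n}$. Both bounds are at most $e^{-n}$ when $\sigma$ is a sufficiently small absolute constant. $\square$
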